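# Sharp moment comparison for suprema of unbounded nonnegative empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the supremum of an empirical process indexed by nonnegative functions with an integrable envelope, or more generally a self-bounding function of independent variables with integrable envelopes. We write $Z-\mathbb E[Z]$ as a sum of compensated nonnegative terms, dominated by the envelopes, whose compensators add up to at most $\mathbb E[Z]$. In general no martingale decomposition has this property. We deduce a size-bias inequality, and we compare $Z$ with the compound Poisson variable of the same mean whose jumps are the largest values of the envelopes. The comparison holds for all moments of order at least one, and for every function whose second derivative is nonnegative, nondecreasing and convex. When $\mathbb E[Z]$ is less than the total mean of the envelopes, it is the best bound depending only on $\mathbb E[Z]$ and on the sum of their tail functions.

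## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables with common law $P$. Let $\mathcal F$ be a countable class of measurable functions such that
$$0\le f\le\Phi\ \text{ for any } f\in\mathcal F,\qquad \Phi\in\mathbb L^1(P).\tag{1.1}$$
We set
$$Z:=\sup_{f\in\mathcal F}\sum_{k=1}^nf(X_k),\qquad E_k:=\frac1k\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^kf(X_j).\tag{1.2}$$

Marchina [11] splits the supremum of a centered process into two martingales. The first is governed by the wimpy variance, and the second is a compensated sum of nonnegative terms. Under (1.1) only the second is needed, and his exchangeability lemma gives
$$Z-\mathbb E[Z]=\sum_{k=1}^n\big(r_k-\mathbb E_{k-1}[r_k]\big),\qquad 0\le r_k\le\Phi(X_k),\qquad \mathbb E_{k-1}[r_k]\le E_{n-k+1},\tag{1.3}$$
where $\mathbb E_{k-1}$ denotes conditioning on $X_1,\dots,X_{k-1}$. A lemma of Bentkus [3] then compares $r_k$ with $\zeta_{n-k+1}$. Here $\zeta_k$ is obtained from $\Phi(X_1)$ by keeping its upper quantiles and setting the others to zero, so that $\mathbb E[\zeta_k]=E_k$.

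The variables $\zeta_k$ have total mean $E_1+\dots+E_n$, which may exceed $\mathbb E[Z]=nE_n$ by a factor of order $\log n$. This raises two questions. Is there a decomposition like (1.3) whose compensators add up to at most $\mathbb E[Z]$? Does the single variable $\zeta_n$ determine the worst case for the moments of $Z$?

The answer to the first question is no for martingales, but yes if each term may depend on the whole sample. This leads to a positive answer to the second. Suppose that $0<E_n<P(\Phi)$, and let $\Pi$ be the sum of $N$ independent copies of $\zeta_n$, where $N$ is an independent Poisson variable with mean $n$. We prove that
$$\mathbb E[Z^\ell]\le\mathbb E[\Pi^\ell]\quad(\ell\ge1),\qquad \mathbb E[(Z-t)_+^\ell]\le\mathbb E[(\Pi-t)_+^\ell]\quad(\ell\ge3,\ t\in\mathbb R).\tag{1.4}$$
These bounds are approached by classes with a single element. They require no exponential moment, and they extend to variables which are not identically distributed.

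We now recall the closest earlier results. For a constant envelope, the reference is the following theorem of Boucheron, Lugosi and Massart, which holds for all self-bounding functions.

**Theorem 1.1** ([5]). *If $\Phi=1$, then $\log\mathbb E[e^{\lambda Z}]\le(e^\lambda-1)\mathbb E[Z]$ for any real $\lambda$.*

Marchina [12] compares generalized moments in the bounded case by the martingale method, which again involves the whole sequence $(E_k)$. For unbounded nonnegative classes, Boucheron, Bousquet, Lugosi and Massart [4] obtain Rosenthal type inequalities by the entropy method, without identifying the extremal law. For sums, the extremal role of Poisson and compound Poisson laws is classical (see Utev [16] and Pinelis [15]). In particular, Ibragimov and Sharakhmetov found the best constant in Rosenthal's inequality.

**Theorem 1.2** ([9]). *For $\ell>1$, let $C_\ell$ be the least constant such that*
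$$\mathbb E\Big[\Big(\sum_k\xi_k\Big)^\ell\Big]\le C_\ell\max\Big(\Big(\sum_k\mathbb E[\xi_k]\Big)^\ell,\ \sum_k\mathbb E[\xi_k^\ell]\Big)$$
*for all finite families of independent nonnegative variables. For $\ell\ge2$, $C_\ell$ is the moment of order $\ell$ of the Poisson law with mean one.*

We shall see that the same constant $C_\ell$ is valid for suprema.

Another route to concentration goes through size-bias couplings (Ghosh and Goldstein [8], Arratia and Baxendale [1]). Bartroff, Goldstein and Işlak [2] compare this method with that of self-bounding functions. Our decomposition shows that every self-bounding function with a constant envelope admits a bounded size-bias coupling.

To pass from the decomposition to generalized moments, we adapt the thinning interpolation used for integer-valued variables by Johnson [10] and Daly [7]. In our setting $Z$ is real-valued and has no given jumps to thin. The main work is to choose these jumps and to control them when one observation is resampled.

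Section 2 contains the definitions. The results are stated and proved in Section 3, and Section 4 makes them explicit under a power-type tail condition. The wimpy variance plays no role here, and centered classes are covered only through Example 2.2.

## 2 Definitions and notations

From now on $X=(X_1,\dots,X_n)$ has independent coordinates, with arbitrary laws. We denote by $\mathbb E^k$ the integration with respect to $X_k$ alone. We write $x_+:=\max(x,0)$, $x_-:=(-x)_+$ and $\Delta_y\psi(x):=\psi(x+y)-\psi(x)$.

**Definition 2.1.** For each $k$, let $\Phi_k$ be a nonnegative integrable function of $X_k$. An integrable function $Z$ of $X$ is *self-bounding with envelopes $(\Phi_k)$* if there exist functions $Z^{(k)}$ of $(X_j)_{j\ne k}$ such that, almost surely,
$$0\le Z-Z^{(k)}\le\Phi_k\ \text{ for all }k,\qquad \sum_{k=1}^n\big(Z-Z^{(k)}\big)\le Z.\tag{2.1}$$

The usual notion [5, 6] corresponds to $\Phi_k=1$.

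**Example 2.2.** In each case below, $Z^{(k)}$ is obtained by omitting $X_k$.

(i) Under (1.1), let $(c_f)$ be a bounded family of nonnegative reals. Then $Z=\sup_f\{c_f+\sum_kf(X_k)\}$ satisfies (2.1) with $\Phi_k=\Phi(X_k)$. Indeed, $\sum_kZ^{(k)}\ge(n-1)\{c_f+\sum_kf(X_k)\}$ for every $f$. For identically distributed data, the choice $c_f=n\sup_gP(g)-nP(f)$ gives the supremum of the centered process, up to an additive constant.

(ii) If only $|f|\le\Phi$, the conditional Rademacher average $\mathbb E[\sup_f\sum_k\varepsilon_kf(X_k)\mid X]$ satisfies (2.1) with $\Phi_k=\Phi(X_k)$. The argument is the same, and $Z\ge Z^{(k)}$ follows from Jensen's inequality (see [6]).

**Notation 2.3.** Suppose that $m:=\mathbb E[Z]>0$. Let $\mu$ be a finite measure on $]0,\infty[$ and let $b>0$ be such that
$$\sum_{k=1}^n\mathbb P(\Phi_k>t)\le\mu(]t,\infty[)\ \text{ for all }t>0,\qquad m_b:=\int_{]b,\infty[}y\,d\mu(y)\le m.\tag{2.2}$$
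We set
$$\nu:=\mu|_{]b,\infty[}+\frac{m-m_b}{b}\,\delta_b,\tag{2.3}$$
and we denote by $\Pi$ a compound Poisson variable with Lévy measure $\nu$. Thus $\mathbb E[\Pi]=m$.

If $m<\int y\,d\mu$, there is a smallest $b$ satisfying (2.2), and for this $b$ we have $\nu\le\mu$. In the setting of (1.4), take for $\mu$ the restriction to $]0,\infty[$ of $n$ times the law of $\Phi(X_1)$. The smallest $b$ then gives the variable $\Pi$ of the introduction.

Finally, our class of test functions is
$$\mathcal H:=\big\{\varphi\in C^2([0,\infty[):\ \varphi''\text{ is nonnegative, nondecreasing and convex}\big\}.$$
It contains $x^2$, the functions $e^{\lambda x}$ with $\lambda>0$, and the functions $(x-t)_+^\ell$ with $\ell\ge3$.

## 3 Statement of results

Throughout this section, $Z$ is self-bounding with envelopes $(\Phi_k)$, and $m,\mu,b,\nu,\Pi$ are as in Notation 2.3. We begin with the decomposition.

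**Theorem 3.1.** *There exist functions $\gamma_1,\dots,\gamma_n$ of $X$ such that, almost surely,*
$$Z-\mathbb E[Z]=\sum_{k=1}^n\big(\gamma_k-\mathbb E^k[\gamma_k]\big),\qquad 0\le\gamma_k\le\Phi_k,\qquad \sum_{k=1}^n\mathbb E^k[\gamma_k]\le\mathbb E[Z].$$

Let $\mathbb E^0$ be the identity. An equivalent statement is that, for some $\gamma_0\ge0$,
$$\sum_{k=0}^n\gamma_k=Z\qquad\text{and}\qquad\sum_{k=0}^n\mathbb E^k[\gamma_k]=m.\tag{3.1}$$

**Remark 3.2.** Draw a sample from the law with density $Z/m$ with respect to the law of $X$. Choose an index $k$ with probability $\gamma_k/Z$, and resample the $k$th coordinate if $k\ge1$. By (3.1), the result has the law of $X$. Thus biasing by $Z$ amounts to changing at most one observation.

**Remark 3.3.** The $\gamma_k$ cannot be taken adapted in general, even for identically distributed data. Let $2^J<n$. Let $X_k$ take the value $j$ with probability $2^{-j-2}$ and the value $-j$ with probability $\varepsilon$, for $1\le j\le J$, and the value $0$ otherwise. Set $Z=2$ if the sample contains two opposite nonzero values, and $Z=1$ otherwise. Then (2.1) holds with $\Phi_k=1$.

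If each $\gamma_k\ge0$ depends only on $X_1,\dots,X_k$, then $\gamma_k-\mathbb E^k[\gamma_k]$ is the $k$th increment of the Doob martingale. Consider the sample with $X_{n-2^j}=-j$ for each $j$, and zeros elsewhere. Put $N=2^j$, $p=1/(4N)$ and $s=\sum_{j<i\le J}2^{-i-2}\le p$. As $\varepsilon\to0$, the increment at time $n-N$ tends to
$$(1-s)^{N+1}-(1-s-p)^N\ge\tfrac34\big(\tfrac78-e^{-1/4}\big)>\tfrac1{15}.$$
For small $\varepsilon$, we thus have $\sum_{k\ge1}\mathbb E^k[\gamma_k]=\sum_{k\ge1}\gamma_k+\mathbb E[Z]-1\ge J/15$ on this sample, whereas $\mathbb E[Z]\le2$.

The first consequence of Theorem 3.1 is a size-bias inequality.

**Theorem 3.4.** *For any nonnegative nondecreasing function $g$ on $[0,\infty[$,*
$$\mathbb E[Zg(Z)]\le\int y\,\mathbb E[g(Z+y)]\,d\nu(y).\tag{a}$$
*Consequently, for any $\lambda>0$ and any real $\ell\ge1$,*
$$\mathbb E[e^{-\lambda Z}]\le\mathbb E[e^{-\lambda\Pi}],\tag{b}$$
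$$\mathbb E[Z^\ell]\le\mathbb E[\Pi^\ell].\tag{c}$$

If $\Phi_k\le1$, we may take $\nu=m\delta_1$. Then (a) says that the size-biased law of $Z$ is stochastically dominated by the law of $Z+1$.

**Corollary 3.5.** *For any $\ell>1$, with the optimal constant $C_\ell$ of Theorem 1.2,*
$$\mathbb E[Z^\ell]\le C_\ell\max\Big(\mathbb E[Z]^\ell,\ \sum_{k=1}^n\mathbb E[\Phi_k^\ell]\Big).$$

### 3.1 Bound of generalized moments

Bounds on raw moments say little about the fluctuations of $Z$ when these are small compared with the mean. Our main result deals with them.

**Theorem 3.6.** *For any $\varphi\in\mathcal H$, we have $\mathbb E[\varphi(Z)]\le\mathbb E[\varphi(\Pi)]$.*

**Corollary 3.7.** *For any $\ell\ge3$,*
$$\|(Z-\mathbb E[Z])_+\|_\ell\le\|(\Pi-\mathbb E[\Pi])_+\|_\ell.\tag{a}$$
*In particular,*
$$\mathbb E[(Z-\mathbb E[Z])_+^3]\le\sqrt{\frac2\pi}\Big(\int y^2d\nu\Big)^{3/2}+\int y^3d\nu.\tag{b}$$
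*Moreover, if $P^\circ$ is the least log-concave majorant of $x\mapsto\mathbb P(\Pi\ge x)$, then for any real $x$,*
$$\mathbb P(Z\ge x)\le\frac{2e^3}9\,P^\circ(x).\tag{c}$$

The next proposition shows that no better bound on these generalized moments can be expressed in terms of $m$ and $\mu$.

**Proposition 3.8.** *Let $\mu$ be a finite measure on $]0,\infty[$, let $0<m<\int y\,d\mu<\infty$, and let $b$ be the smallest number with $m_b\le m$. For all large $n$, there exist $n$ independent and identically distributed observations, an envelope $\Phi$ and a function $0\le f\le\Phi$ such that $n\mathbb P(\Phi(X_1)>t)=\mu(]t,\infty[)$ for all $t>0$, the sum $Z_n=\sum_kf(X_k)$ has mean $m$, and*
$$\lim_{n\to\infty}\mathbb E[\varphi(Z_n)]=\mathbb E[\varphi(\Pi)]$$
*for every $\varphi\in\mathcal H$ and every $\varphi(x)=x^\ell$ with $\ell\ge1$.*

**Remark 3.9.** In Theorem 3.6, the Poisson number of jumps cannot be replaced by $n$. Take $\Phi_k=1$ and $Z=n/4+\sum_kX_k$, where the $X_k$ are Bernoulli variables with parameter $1/2$. The upper part of the envelope with mean $m/n$ is a Bernoulli variable with parameter $3/4$. The sum of $n$ copies has variance $3n/16$, while $\operatorname{Var}Z=n/4$.

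**Remark 3.10.** For general envelopes, we do not know whether Theorem 3.6 extends to all convex functions. In particular, Corollary 3.7 (a) is not proved for $\ell<3$.

### 3.2 Proofs of the main results

*Proof of Theorem 3.1.* Let $\mathcal A$ be the set of vectors $\gamma=(\gamma_0,\dots,\gamma_n)$ of nonnegative functions of $X$ with sum $Z$, such that $\gamma_k\le\Phi_k$ for $k\ge1$. Set
$$d_k:=Z-Z^{(k)}\quad(k\ge1),\qquad d_0:=Z-\sum_{k\ge1}d_k.$$
By (2.1), $d\in\mathcal A$. Define $J(\gamma):=\sum_{k=0}^n\mathbb E^k[\gamma_k]$. We seek $\gamma\in\mathcal A$ with $J(\gamma)=m$. To find it, we construct a map of $\mathcal A$ into itself which acts on $J$ by averaging over one coordinate chosen at random.

Given $\gamma\in\mathcal A$, put $v_k:=d_k-\gamma_k$. Since $\sum_kv_k=0$, we have $s:=\sum_k(v_k)_+=\sum_k(v_k)_-$. For $0\le j,k\le n$, let
$$a_{jk}:=\frac{(v_j)_-(v_k)_+-(v_j)_+(v_k)_-}{s},$$
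with $a_{jk}:=0$ if $s=0$. This matrix is antisymmetric, $\sum_ja_{jk}=v_k$, and $\gamma_k+a_{jk}$ lies between $\gamma_k$ and $d_k$. In particular,
$$\sum_{k\ne j}(\gamma_k+a_{jk})=Z-\gamma_j-v_j=Z-d_j.\tag{3.2}$$
Define
$$(T\gamma)_k:=\frac1n\sum_{0\le j\le n,\ j\ne k}\mathbb E^j[\gamma_k+a_{jk}].$$
This is an average of $n$ nonnegative terms. For $k\ge1$, each of them is at most $\mathbb E^j[\Phi_k]=\Phi_k$. By (3.2),
$$\sum_{k=0}^n(T\gamma)_k=\frac1n\sum_{j=0}^n\mathbb E^j[Z-d_j]=\frac1n\Big(\sum_{j=1}^nd_j+\sum_{j=1}^nZ^{(j)}\Big)=Z.$$
Hence $T\gamma\in\mathcal A$.

The operators $\mathbb E^j$ commute, so the terms $\mathbb E^k\mathbb E^j[a_{jk}]$ cancel in pairs in $J(T\gamma)$. Since $\mathbb E^0\mathbb E^k=\mathbb E^k\mathbb E^k$, we obtain
$$J(T\gamma)=\frac1n\sum_{k=0}^n\sum_{j\ne k}\mathbb E^j\mathbb E^k[\gamma_k]=KJ(\gamma),\qquad K:=\frac1n\sum_{j=1}^n\mathbb E^j.$$
The operator $K^i$ integrates successively over $i$ coordinates drawn uniformly with replacement. The probability that every coordinate is drawn tends to one as $i\to\infty$. Therefore $J(T^id)$ converges in $\mathbb L^1$ to $\mathbb E[J(d)]=m$.

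The components of $T^id$ lie in $[0,Z]$, so a subsequence converges weakly in $(\mathbb L^1)^{n+1}$ to some $\gamma$. The set $\mathcal A$ is closed and convex, and $J$ is linear and continuous. Thus $\gamma\in\mathcal A$ and $J(\gamma)=m$. $\square$

We shall use Theorem 3.1 through the following lemma. Let $X^k$ be the sample $X$ with $X_k$ replaced by an independent copy, and set $y_k:=\max(\Phi_k,b)$. The variables $\gamma_k$ and $y_k$ are always evaluated at $X$.

**Lemma 3.11.** *Let $G(x,y)$ be measurable, finite, nonnegative, and nondecreasing in $y\ge b$. Then*
$$\mathbb E\Big[\gamma_0G(X,b)+\sum_{k=1}^n\Big\{\gamma_kG(X^k,b)+y_k\big(G(X^k,y_k)-G(X^k,b)\big)\Big\}\Big]\le\int y\,\mathbb E[G(X,y)]\,d\nu(y).$$

*Proof.* Exchanging $X_k$ with its copy gives $\mathbb E[\gamma_kG(X^k,b)]=\mathbb E\big[\mathbb E^k[\gamma_k]\,G(X,b)\big]$. By (3.1), the terms containing the $\gamma_k$ add up to $m\,\mathbb E[G(X,b)]$.

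Let $R(y):=y\,\mathbb E[G(X,y)-G(X,b)]$. This function is nondecreasing and vanishes at $b$. Since $X^k$ is independent of $y_k$, the remaining terms add up to $\sum_k\mathbb E[R(y_k)]$, which is at most $\int_{]b,\infty[}R\,d\mu$ by (2.2). We conclude with (2.3). $\square$

*Proof of Theorem 3.4.* Apply Lemma 3.11 with $G(x,y)=g(Z(x)+y)$. Since $\gamma_k\le y_k$, the $k$th brace is at least $\gamma_kg(Z(X^k)+y_k)$. Moreover $Z(X^k)+y_k\ge Z^{(k)}+\Phi_k\ge Z$. As $\sum_{k\ge0}\gamma_k=Z$, this proves (a).

Let $L(\lambda):=\mathbb E[e^{-\lambda Z}]$. With $g(x)=1-e^{-\lambda x}$, inequality (a) reads $L'(\lambda)\le-L(\lambda)\int ye^{-\lambda y}d\nu(y)$. Integrating, we get (b).

For (c), we show that $\mathbb E[(Z+c)^\ell]\le\mathbb E[(\Pi+c)^\ell]$ for all $c\ge0$. This is an equality for $\ell=1$. For $1<\ell<2$ it follows from (b), because $x^\ell$ is a positive multiple of $\int_0^\infty(e^{-\lambda x}-1+\lambda x)\lambda^{-\ell-1}d\lambda$. Finally, by (a),
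$$\mathbb E[(Z+c)^{\ell+1}]\le c\,\mathbb E[(Z+c)^\ell]+\int y\,\mathbb E[(Z+c+y)^\ell]\,d\nu(y).$$
For $\Pi$ this is an equality, by the Mecke formula. Hence the claim passes from $\ell$ to $\ell+1$. $\square$

*Proof of Corollary 3.5.* The variable $\Pi$ is the limit in law of the sums of $N$ independent nonnegative variables whose law coincides with $\nu/N$ on $]0,\infty[$. By Fatou's lemma, $\mathbb E[\Pi^\ell]\le C_\ell\max(m^\ell,\int y^\ell d\nu)$.

Take for $\mu$ the sum of the laws of the $\Phi_k$, restricted to $]0,\infty[$. If $m<\int y\,d\mu$, we can choose $b$ so that $\nu\le\mu$. Otherwise every $b>0$ satisfies (2.2) and $\int y^\ell d\nu\le\int y^\ell d\mu+mb^{\ell-1}$, so we let $b$ tend to $0$. Theorem 3.4 (c) gives the result in both cases. $\square$

We turn to Theorem 3.6, whose proof rests on a deterministic inequality. Fix $\theta\in[0,1]$ and a nondecreasing function $\psi\in\mathcal H$. For a finite sequence $a$ of nonnegative reals, let $S(a):=\sum_jB_ja_j$, where the $B_j$ are independent Bernoulli variables with parameter $\theta$. Let $a^{-j}$ be $a$ with its $j$th entry removed. Define
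$$D(a,y):=\mathbb E[\Delta_y\psi(S(a))],\qquad H(a):=\frac{D(a,b)}b,\qquad\Lambda(a):=\sum_jD(a^{-j},a_j),$$
and, for $y\ge b$ and $0\le\gamma\le y$,
$$C(a;y,\gamma):=D(a,y)-(y-\gamma)H(a).$$

We have $C(a;y,\gamma)=\mathbb E[\chi(S(a))]$, where
$$\chi'(x)=\gamma\int_0^1\psi''(x+ub)\,du+y\int_0^1\big(\psi''(x+uy)-\psi''(x+ub)\big)\,du.$$
Since $\psi\in\mathcal H$, the function $\chi'$ is nonnegative and nondecreasing. Hence $C(\cdot\,;y,\gamma)$ is symmetric, convex and nondecreasing in each entry. The same holds for $H$ and for $D(\cdot,y)$.

Recall that $a$ *weakly majorizes* $a'$ if, for each $i$, the sum of the $i$ largest entries of $a$ is at least that of $a'$. Symmetric convex nondecreasing functions preserve this order [13, Chapter 3].

A *list of boxes* is an infinite sequence of capacities $y_j\ge b$, all but finitely many equal to $b$. Its *filling* by $z\ge0$ is obtained by pouring the amount $z$ into the boxes in decreasing order of capacity. The sum of the $i$ largest entries of the filling is the minimum of $z$ and of the sum of the $i$ largest capacities.

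**Lemma 3.12.** *Let $(y_j)_{j\ge1}$ be a list of boxes and let $z\ge0$. Let $\gamma_j,d_j\in[0,y_j]$, with finitely many nonzero terms, be such that $\sum_jd_j\le z$ and $\gamma_0:=z-\sum_{j\ge1}\gamma_j\ge0$. Let $\kappa$ be the filling of the list by $z$, and let $\kappa_j$ be the filling by $z-d_j$ of the list with box $j$ removed. Then*
$$\Lambda(\kappa)\le\gamma_0H(\kappa)+\sum_{j\ge1}C(\kappa_j;y_j,\gamma_j).\tag{3.3}$$

*Proof.* Order the boxes so that $y_1\ge y_2\ge\cdots$. Then $\kappa=(y_1,\dots,y_r,\alpha)$ with $0\le\alpha<y_{r+1}$.

We first record an elementary fact. If $w$ is convex, the function $y\mapsto\Delta_yw(x)-(y/b)\Delta_bw(x)$ is convex and vanishes at $0$ and at $b$. Therefore,
$$\Delta_yw(x)-\frac yb\Delta_bw(x)\ge\Big(\Delta_sw(x)-\frac sb\Delta_bw(x)\Big)_+\qquad\text{if } y\ge b\text{ and }0\le s\le y.\tag{3.4}$$

Suppose that $r=0$. Replacing each filling by the empty sequence, we see that the right-hand side of (3.3) is at least $\alpha H(\emptyset)+\sum_j\big(D(\emptyset,y_j)-y_jH(\emptyset)\big)$. By (3.4), this is at least $D(\emptyset,\alpha)=\Lambda(\kappa)$.

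From now on $r\ge1$. Put $Y:=y_r>\alpha$ and
$$w(u):=\mathbb E[\psi(S(y_1,\dots,y_{r-1})+u)].$$
Let $A(u,v)$ be the mean value of $w'$ on $[u,v]$, with $A(u,u):=w'(u)$. It is nondecreasing in both arguments. Set $\beta:=\min(\alpha,b)$ and
$$\tau_0:=A(0,b),\qquad\tau_1:=A(Y,Y+\beta),\qquad\tau:=\theta\tau_1+(1-\theta)\tau_0,\qquad\rho:=\theta\big(\tau_1-A(\alpha,Y)\big)\ge0.$$
Let also $I:=\Delta_\alpha w(Y)-\alpha\tau_1$. Then $I=0$ if $\alpha\le b$, and $I\ge0$ otherwise, by (3.4). Define $T_j:=C(\kappa_j;y_j,\gamma_j)-\gamma_j\tau$ and
$$T_j^*:=\begin{cases}D(\kappa^{-j},y_j)-y_j\tau&\text{if }j\le r,\\ \theta I+(1-\theta)\big(\Delta_\alpha w(0)-\alpha\tau_0\big)&\text{if }j=r+1,\\ 0&\text{if }j>r+1.\end{cases}$$
We have $\sum_jT_j^*=\Lambda(\kappa)-z\tau$ and $H(\kappa)\ge H(y_1,\dots,y_r)\ge\tau$. It thus suffices to prove that $\sum_jT_j\ge\sum_jT_j^*$. We bound the loss on the boxes $j>r$, then the gain on the boxes $j\le r$, and finally we compare the two.

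*(i) The boxes $j>r$.* We claim that
$$T_j\ge T_j^*-\rho\,(d_j-\alpha)_+.\tag{3.5}$$
Write $y:=y_j$, $u:=(d_j-\alpha)_+$ and $v:=Y-u\in[\alpha,Y]$. The filling $\kappa_j$ is entrywise at least $(y_1,\dots,y_{r-1},v)$. Hence
$$T_j\ge\theta Q+(1-\theta)\big(\Delta_yw(0)-y\tau_0\big),\qquad Q:=\Delta_yw(v)-y\max\big(\tau_1,A(v,v+b)\big).$$
The last parenthesis in the bound for $T_j$ is nonnegative by (3.4), and for $j=r+1$ it is at least $\Delta_\alpha w(0)-\alpha\tau_0$. So (3.5) follows from
$$Q\ge I\,\mathbb 1_{y\ge\alpha}-u\big(\tau_1-A(\alpha,Y)\big),$$
which we check in three cases.

- If $y<\alpha$, then $u=0$ and $\beta=b$. Thus $\tau_1=A(v,v+b)$, and $Q\ge0$ by (3.4).
- If $y\ge\alpha$ and $A(v,v+b)>\tau_1$, then $\beta<b$, since $v\le Y$. Thus $I=0$, and again $Q\ge0$ by (3.4).
- If $y\ge\alpha$ and $A(v,v+b)\le\tau_1$, we use that $v+y\ge Y+\alpha$ and that $w'\ge\tau_1$ on $[Y+\alpha,\infty[$. This gives
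$$Q=\int_v^{v+y}(w'-\tau_1)\ge\int_v^{Y+\alpha}(w'-\tau_1)=I-u\big(\tau_1-A(v,Y)\big),$$
and $A(v,Y)\ge A(\alpha,Y)$.

*(ii) The boxes $j\le r$.* Let $e_j:=y_j-d_j$. The filling $\kappa_j$ consists of the $y_i$ with $i\le r$ and $i\ne j$, followed by the filling $(a_i)_{i>r}$ of the boxes $i>r$ by $\alpha+e_j$. In particular $a_{r+1}\ge\alpha$. Set
$$\Gamma_j:=\sum_{i>r}(a_i-\alpha)_+.$$
If at most one $a_i$ exceeds $\alpha$, then $\Gamma_j\le y_{r+1}-\alpha$. Otherwise $\Gamma_j\le e_j-\alpha$. In both cases $\Gamma_j\le y_j-\alpha$. We claim that
$$T_j\ge T_j^*+\rho\,\Gamma_j.\tag{3.6}$$
Since $T_j$ is affine in $\gamma_j$, it is enough to consider $\gamma_j=y_j$ and $\gamma_j=0$.

Let $\gamma_j=y_j$, and put $R:=S\big((y_i)_{i\le r,\,i\ne j}\big)$. The function $\Delta_{y_j}\psi'$ is nondecreasing. Hence, for $i>r$, the derivative of $D(\cdot,y_j)$ in the entry $a_i$, at a point where this entry is at least $\alpha$, is bounded below by
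$$\theta\,\mathbb E[\Delta_{y_j}\psi'(R+\alpha)]=\mathbb E[\psi'(S(y_1,\dots,y_r)+\alpha)]-\mathbb E[\psi'(R+\alpha)].$$
As $y_r\le y_j$, the variable $R$ is stochastically smaller than $S(y_1,\dots,y_{r-1})$. The last display is therefore at least $\theta\big(w'(Y+\alpha)-w'(\alpha)\big)\ge\rho$. Starting from $\kappa^{-j}$, raise the entries first to $\min(a_i,\alpha)$ and then to $a_i$. We get $D(\kappa_j,y_j)\ge D(\kappa^{-j},y_j)+\rho\Gamma_j$, which is (3.6).

Let $\gamma_j=0$. Then $T_j\ge C(\kappa^{-j};y_j,0)=T_j^*+y_j\big(\tau-H(\kappa^{-j})\big)$, so it suffices to show that
$$y_j\big(\tau-H(\kappa^{-j})\big)\ge\rho\,(y_j-\alpha).\tag{3.7}$$
For $j=r$, we have $H(\kappa^{-r})=\theta A(\alpha,\alpha+b)+(1-\theta)\tau_0$, and (3.7) follows from
$$\alpha\tau_1+(Y-\alpha)A(\alpha,Y)\ge Y A(\alpha,\alpha+b).$$
The left-hand side equals $(\alpha-\beta)\tau_1+(Y+\beta-\alpha)A(\alpha,Y+\beta)$. Since $Y+\beta\ge\alpha+b$, we have $\tau_1\ge A(\alpha,Y+\beta)\ge A(\alpha,\alpha+b)$. This settles the case $j=r$.

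For $j<r$, let $\kappa'$ be $\kappa$ with the entries $j$ and $r$ removed. The function $s\mapsto H(\kappa',s)$ is convex. Its values at $0$, $Y$ and $y_j$ are $H(\kappa')$, $H(\kappa^{-j})$ and $H(\kappa^{-r})$. Hence
$$y_j\big(\tau-H(\kappa^{-j})\big)\ge Y\big(\tau-H(\kappa^{-r})\big)+(y_j-Y)\big(\tau-H(\kappa')\big).$$
By the case $j=r$, it remains to check that $\tau-\rho\ge H(\kappa')$. Let $U$ be uniform on $[0,b]$, and let
$$g(u):=\mathbb E\big[\psi'\big(S((y_i)_{i<r,\,i\ne j})+u\big)\big],$$
which is convex and nondecreasing. We have
$$w'(u)=(1-\theta)g(u)+\theta g(y_j+u),\qquad H(\kappa')=\mathbb E[\theta g(\alpha+U)+(1-\theta)g(U)],$$
and $\tau-\rho\ge\theta w'(\alpha)+(1-\theta)\mathbb E[w'(U)]$. Therefore
$$\begin{aligned}\tau-\rho-H(\kappa')\ge{}&\theta^2\,\mathbb E\big[g(y_j+\alpha)-g(\alpha+U)\big]\\&+\theta(1-\theta)\,\mathbb E\big[g(y_j+U)+g(\alpha)-g(\alpha+U)-g(U)\big].\end{aligned}$$
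The first expectation is nonnegative because $y_j\ge U$. So is the second, because $(y_j+U,\alpha)$ weakly majorizes $(\alpha+U,U)$. This proves (3.7), and hence (3.6).

*(iii) Comparison of losses and gains.* In view of (3.5) and (3.6), it remains to prove that
$$\sum_{j>r}(d_j-\alpha)_+\le\sum_{j\le r}\Gamma_j.\tag{3.8}$$
Let $L_i:=\sum_{l=1}^i(y_{r+l}-\alpha)_+$. This sequence is subadditive, since its increments are nonincreasing. For $j\le r$, let $i_j$ be the number of boxes of index greater than $r$ which are full in $\kappa_j$. The amount $\alpha+e_j$ is contained in the first $i_j+1$ boxes of index greater than $r$. Thus
$$\Gamma_j\ge L_{i_j}\qquad\text{and}\qquad\Gamma_j\ge e_j-i_j\alpha.$$
Put $i:=\sum_{j\le r}i_j$. If at most $i$ of the $d_j$ with $j>r$ exceed $\alpha$, the left-hand side of (3.8) is at most $L_i\le\sum_{j\le r}L_{i_j}$. Otherwise we use $\sum_{j>r}d_j\le\alpha+\sum_{j\le r}e_j$, which is the assumption $\sum_jd_j\le z$. The left-hand side of (3.8) is then at most
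$$\alpha+\sum_{j\le r}e_j-(i+1)\alpha=\sum_{j\le r}(e_j-i_j\alpha).$$
In both cases (3.8) holds, and the lemma is proved. $\square$

*Proof of Theorem 3.6.* Any $\varphi\in\mathcal H$ is the sum of an affine function, a nonnegative multiple of $x^2$, and an integral of the functions $(x-t)_+^3$, $t\ge0$, against a positive measure. Since $\mathbb E[Z]=\mathbb E[\Pi]$, we may assume that $\varphi(x)=x^2$ or $\varphi(x)=(x-t)_+^3$. Let $\ell=2$ or $\ell=3$ accordingly. If $\Pi\notin\mathbb L^\ell$ there is nothing to prove. Otherwise $Z\in\mathbb L^\ell$ by Theorem 3.4 (c).

Consider the list made of the boxes $y_k=\max(\Phi_k,b)$, $1\le k\le n$, and of infinitely many additional boxes of capacity $b$. Let $\kappa(X)$ be its filling by $Z$. Let $(\Pi_s)_{s\ge0}$ be a compound Poisson process with Lévy measure $\nu$. With this process, $X$ and the Bernoulli variables independent, set
$$F(\theta):=\mathbb E\big[\varphi\big(S(\kappa(X))+\Pi_{1-\theta}\big)\big],$$
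where $S$ has parameter $\theta$. Then $F(0)=\mathbb E[\varphi(\Pi)]$ and $F(1)=\mathbb E[\varphi(Z)]$.

Fix $\theta$ and let $\psi(x):=\mathbb E[\varphi(x+\Pi_{1-\theta})]$, which is a nondecreasing element of $\mathcal H$. Differentiating in the Bernoulli parameter and in time, we obtain
$$F'(\theta)=\mathbb E[\Lambda(\kappa(X))]-\int\mathbb E[D(\kappa(X),y)]\,d\nu(y).\tag{3.9}$$
Conditionally on $X$, both terms are bounded by a multiple of $(1+Z)^\ell$, uniformly in $\theta$. This justifies the differentiation.

We apply Lemma 3.11 with $G(x,y)=D(\kappa(x),y)/y$, which is nondecreasing in $y$ because $\psi$ is convex. It shows that the integral in (3.9) is at least
$$\mathbb E\Big[\gamma_0H(\kappa(X))+\sum_{k=1}^nC\big(\kappa(X^k);y_k,\gamma_k\big)\Big].$$
Let $\kappa_k$ be the filling by $Z^{(k)}$ of the list with box $k$ removed. The list attached to $X^k$ contains this smaller list, and $Z(X^k)\ge Z^{(k)}$. Hence $\kappa(X^k)$ weakly majorizes $\kappa_k$, so that
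$$C\big(\kappa(X^k);y_k,\gamma_k\big)\ge C(\kappa_k;y_k,\gamma_k).$$
Finally, apply Lemma 3.12 with $z=Z$ and $d_k=Z-Z^{(k)}$, taking $\gamma_j=d_j=0$ on the additional boxes. These boxes contribute $C(\cdot\,;b,0)=0$. We obtain $F'(\theta)\le0$, whence $F(1)\le F(0)$. $\square$

*Proof of Corollary 3.7.* Inequality (a) is Theorem 3.6 for $\varphi(x)=(x-m)_+^\ell$.

For (b), assume that $\int y^3d\nu<\infty$. Let $W$ be a Brownian motion with variance $\int y^2d\nu$ at time one, independent of $(\Pi_s)$, and let $h(x):=x_+^3$. The derivative of $s\mapsto\mathbb E[h(\Pi_s-sm+W_{1-s})]$ is an average over $x$ of
$$\int\Big(h(x+y)-h(x)-yh'(x)-\frac{y^2}2h''(x)\Big)\,d\nu(y),$$
which is at most $\int y^3d\nu$ since $h''$ is $6$-Lipschitz. We integrate over $s\in[0,1]$ and use that $\mathbb E[g_+^3]=\sqrt{2/\pi}$ for a standard Gaussian variable $g$.

Finally, by Pinelis [14] (see also [15]), (c) holds for any two variables such that $\mathbb E[(Z-t)_+^3]\le\mathbb E[(\Pi-t)_+^3]$ for all real $t$. $\square$

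*Proof of Proposition 3.8.* Recall that $\nu\le\mu$, and let $n\ge\mu(]0,\infty[)$. Take $X_k=(U_k,\varepsilon_k)\in[0,\infty[\times\{0,1\}$ such that the laws of $U_k$ and $\varepsilon_kU_k$ coincide on $]0,\infty[$ with $\mu/n$ and $\nu/n$ respectively. Set $\Phi(u,\varepsilon):=u$ and $f(u,\varepsilon):=\varepsilon u$. Then $Z_n$ has mean $m$ and converges in law to $\Pi$. After subtracting an affine function, we may assume that $\varphi\ge0$. Fatou's lemma gives $\liminf_n\mathbb E[\varphi(Z_n)]\ge\mathbb E[\varphi(\Pi)]$, and Theorems 3.4 and 3.6 give the matching upper bound. $\square$

## 4 Application to power-type tail

Let the observations be identically distributed. Let $\mathcal F$ be a countable class with envelope $\Phi$ such that, for some $p>1$,
$$\mathbb P(\Phi(X_1)>t)\le t^{-p}\qquad\text{for any }t>0.\tag{4.1}$$
Let $Z$ be either the supremum (1.2), if the class is nonnegative, or the conditional Rademacher average of Example 2.2 (ii). We assume that $\mathbb E[Z]>0$. In both cases $Z\le\sum_k\Phi(X_k)$, so that
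$$u:=\frac{p-1}p\,\frac{\mathbb E[Z]}n\in\,]0,1].$$
For $1\le\ell<p$, set
$$M_\ell:=n\,\frac p{p-\ell}\,u^{\frac{p-\ell}{p-1}}.$$

**Theorem 4.1.** *Assume (4.1), and let $Z$ be as above. Let $\eta_1,\eta_2,\dots$ be independent, with $\mathbb P(\eta_i>t)=t^{-p}$ for $t\ge1$. Let $N$ be an independent Poisson variable with mean $nu^{p/(p-1)}$. Then Theorems 3.4 and 3.6 hold with*
$$\Pi=u^{-1/(p-1)}(\eta_1+\dots+\eta_N).$$
*In particular, if $p>2$, then for any $x>0$,*
$$\operatorname{Var}Z\le M_2\qquad\text{and}\qquad\mathbb P(Z\le\mathbb E[Z]-x)\le\exp\Big(-\frac{x^2}{2M_2}\Big).\tag{a}$$
*If $p>3$, then*
$$\mathbb E[(Z-\mathbb E[Z])_+^3]\le\sqrt{2/\pi}\;M_2^{3/2}+M_3.\tag{b}$$

**Remark 4.2.** The variance bound alone can also be derived from the Efron–Stein inequality. For the supremum (1.2), the variance factor $\sum_k\mathbb E[\zeta_k^2]$ of the martingale method is bounded through $\sum_kE_k^{(p-2)/(p-1)}$, as in [11, (4.7)]. In $M_2$, this sum is replaced by $n$ times its smallest term. Moreover, the Fuk–Nagaev approach of [11, Corollary 3.4] leads to a term of order $n\mathbb E[\Phi^3(X_1)]$ in the third moment. The corresponding term in (b) is $M_3$, which is $o(n)$ as soon as $E_n$ tends to $0$.

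*Proof of Theorem 4.1.* Take for $\mu$ the law of $\eta_1$ multiplied by $n$, and let $b:=u^{-1/(p-1)}\ge1$. For $1\le\ell<p$,
$$\int_{]b,\infty[}y^\ell\,d\mu(y)=n\,\frac p{p-\ell}\,b^{\ell-p}=M_\ell.$$
Since $M_1=\mathbb E[Z]$, condition (2.2) holds and $\nu$ is the restriction of $\mu$ to $]b,\infty[$. This measure is $nb^{-p}$ times the law of $b\eta_1$, which identifies $\Pi$.

The variance bound is Theorem 3.6 for $\varphi(x)=x^2$. Theorem 3.4 (b) and the inequality $e^{-s}-1+s\le s^2/2$, valid for $s\ge0$, give $\log\mathbb E[e^{-\lambda(Z-\mathbb E[Z])}]\le\lambda^2M_2/2$ for $\lambda>0$. Markov's inequality then completes the proof of (a). Inequality (b) is Corollary 3.7 (b). $\square$
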